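# The limiting spectral distribution of the sample canonical correlation matrix without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample canonical correlation (SCC) matrix when both dimensions are proportional to the sample size and the population correlation has arbitrary rank. Zhang (2023) showed that the limiting spectral distribution (LSD) for normal data persists under a finite fourth moment. We determine all pairs of entry distributions for which it persists. Under any alternative of that paper with a nonzero limiting population spectrum, it is necessary and sufficient that both distributions lie in the domain of attraction of the normal law and have asymptotically equal truncated second moments. We also describe the spectrum outside this class. In every stable domain of attraction, and for an arbitrary alternative, it is governed by the unique solution of a distributional equation for a $2\times2$ matrix. For a common tail index below two, the limiting spectrum reaches the point one and is no longer determined by the singular values of the alternative.

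*MSC classification.* Primary 60B20; secondary 62H20.

*Keywords.* Canonical correlation analysis, block correlation matrix, limiting spectral distribution, heavy tails.

## 1. Model and Linearization

Canonical correlation analysis summarizes the dependence between two groups of variables by the angles between the subspaces that their observations span. In applications to finance and genetics, the dimensions are often comparable to the sample size and the tails are often heavy. The angles make sense whatever the tails, so one may ask which moment conditions their asymptotic theory really needs.

We use the model of Zhang [23]. Let $\mathbf W_{p\times n}$ and $\mathbf Y_{q\times n}$, with $p\le q$, be independent matrices with i.i.d. entries, and let

$$\mathbf X=\boldsymbol\Lambda\mathbf Y+\boldsymbol\Gamma\mathbf W,\qquad \boldsymbol\Gamma\boldsymbol\Gamma'=\mathbf I_p-\boldsymbol\Lambda\boldsymbol\Lambda',\tag{1}$$

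with deterministic $\boldsymbol\Lambda$ and $\boldsymbol\Gamma$. For entries of unit variance, the singular values of $\boldsymbol\Lambda$ are the population canonical correlations. Let $\mathbf P_x,\mathbf P_y$ be the projections onto the row spaces of $\mathbf X,\mathbf Y$. The eigenvalues $r_1^2\ge\dots\ge r_p^2$ of the SCC matrix are the $p$ largest eigenvalues of $\mathbf P_x\mathbf P_y\mathbf P_x$. We take this as their definition, so that full rank is not required, and put $F_n=p^{-1}\sum_i\delta_{r_i^2}$.

Here is what is known about this spectrum. For $\boldsymbol\Lambda=0$, the LSD was found by Wachter [19] and extended to non-normal data by Yang and Pan [22]. Finite rank alternatives leave it unchanged; their outliers and canonical directions are studied in [5, 10, 17, 18]. For arbitrary rank, Bai et al. [3] treated normal data. The closest work to ours is [23], which shows that the normal limit holds for entries with mean zero, unit variance and finite fourth moment.

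Infinite variance has been studied for Wigner and sample covariance matrices [7, 8], and for sample correlation matrices [11, 15]. In the last case the domain of attraction of the normal law is known to mark the range of the Marčenko–Pastur law. We know of no corresponding result for canonical correlations under an alternative of arbitrary rank.

Three obstacles appear without moments. Quadratic forms in the observations need not concentrate. The projections are discontinuous functions of the data. Finally, a general $\boldsymbol\Lambda$ couples all rows, so the tree recursions used for heavy-tailed matrices [9] do not apply directly.

From [23] we keep the reduction to $\mathbf P_x+\mathbf P_y$, whose nonzero eigenvalues are those of the block correlation matrix [6]. We allow any fixed number $d$ of groups. Let $\mathbf Z$ be $N\times n$ and $\mathbf X_a=\mathbf A_a'\mathbf Z$ for $a=1,\dots,d$, where $\mathbf A_a$ is a deterministic $N\times p_a$ matrix of rank $p_a$. Let $\mathbf P_a$ project onto the row space of $\mathbf X_a$, and set $\mathbf H=\sum_a\mathbf P_a$. Only the range of $\mathbf A_a$ matters, so we take $\mathbf A_a'\mathbf A_a=\mathbf I$. Model (1) is the case

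$$d=2,\qquad \mathbf Z=\begin{pmatrix}\mathbf W\\ \mathbf Y\end{pmatrix},\qquad \mathbf A_1=(\boldsymbol\Gamma,\boldsymbol\Lambda)',\qquad \mathbf A_2=(\mathbf 0,\mathbf I_q)'.$$

We use a linearization related to that of Yang [21], at a real spectral parameter where it is monotone. Fix $s>0$, let $\mathbf 1=(1,\dots,1)'\in\mathbb R^d$, and put

$$K=\mathbf 1\mathbf 1'+sI_d,\quad J=K^{-1},\quad \mathbf A=(\mathbf A_1\otimes e_1,\dots,\mathbf A_d\otimes e_d),\quad \mathcal Z=\mathbf Z\otimes I_d,$$

$$\mathbf T^\varepsilon(\mathbf Z)=\big(\mathbf I_n\otimes J+\varepsilon^{-1}\mathcal Z'\mathbf A\mathbf A'\mathcal Z\big)^{-1}.\tag{2}$$

Subscripts on such matrices refer to $d\times d$ blocks.

Let the columns of $\mathbf U_a$ be an orthonormal basis of the row space of $\mathbf X_a$. Write $\mathcal U=(\mathbf U_1\otimes e_1,\dots,\mathbf U_d\otimes e_d)$ and $\mathcal K=\mathbf I_n\otimes K$. By Woodbury's formula, $\mathbf T^\varepsilon$ decreases as $\varepsilon\downarrow0$ to

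$$\mathbf T^0=\mathcal K-\mathcal K\mathcal U(\mathcal U'\mathcal K\mathcal U)^{-1}\mathcal U'\mathcal K.$$

For $\mathbf U=(\mathbf U_1,\dots,\mathbf U_d)$ we have $\mathcal U'\mathcal K\mathcal U=\mathbf U'\mathbf U+s$ and $\mathbf U\mathbf U'=\mathbf H$. Since $K\mathbf 1=(d+s)\mathbf 1$, it follows that

$$\frac1n\operatorname{Tr}(\mathbf H+s)^{-1}=\frac1{d+s}+\frac1{s(d+s)^2}\cdot\frac1n\sum_k\mathbf 1'\mathbf T^0_{kk}\mathbf 1,\tag{3}$$

$$\sum_k\operatorname{Tr}J\mathbf T^0_{kk}=dn-\sum_a\operatorname{rank}\mathbf X_a.\tag{4}$$

Identity (3) reduces the problem to the diagonal blocks of $\mathbf T^0$. Identity (4) will replace estimates of the smallest singular values.

Section 2 states the results. Sections 3 and 4 prove the general limit theorem, Section 5 derives the equations for the LSD, and Section 6 treats the failure of universality. All lemmas are stated and proved in Section 7.

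## 2. Main Result

**Assumption 1 (on the dimensions).** $p/n\to c_1$ and $q/n\to c_2$, with $0<c_1\le c_2<1$.

**Assumption 2 (on the entries).** The entries of $\mathbf W$ and $\mathbf Y$ are distributed as real random variables $\xi$ and $\zeta$, respectively. Their laws are nondegenerate and do not depend on $n$.

**Assumption 3 (on $\boldsymbol\Lambda$).** $\|\boldsymbol\Lambda\|\le1$, and the empirical law of the $p$ singular values of $\boldsymbol\Lambda$ has a weak limit $H$.

Adding constants to $\xi$ and $\zeta$ changes $\mathbf X$ and $\mathbf Y$ by rank at most one and does not affect any LSD. We therefore center each of these variables whenever its variance is finite. Define

$$V_\xi(x)=\mathbb E\min(\xi^2,x^2),\qquad V_\zeta(x)=\mathbb E\min(\zeta^2,x^2).$$

**Theorem 1.** *Let Assumptions 1–3 hold, and consider the condition*

$$V_\zeta\text{ is slowly varying at infinity},\qquad \lim_{x\to\infty}V_\xi(x)/V_\zeta(x)=1.\tag{5}$$

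*(a) If (5) holds, then $F_n$ converges weakly, almost surely, to a law $F_H$ that depends only on $c_1,c_2,H$. Let $m(\cdot)=\int(x-\cdot)^{-1}dF_H(x)$. For each $\ell>1$, the number*

$$w=\frac{1-c_1-c_2}{\ell^2-1}-c_1\big(1+\ell^2m(\ell^2)\big)$$

*is the unique positive solution with $U<1$ of*

$$w=\frac U{1-U}-c_1\int\frac{U\lambda^2}{1-U\lambda^2}\,dH(\lambda),\qquad U=\frac{\ell^2w^2}{(1-c_1+w)(1-c_2+w)}.\tag{6}$$

*(b) Suppose that $c_1+c_2<1$, $\sup_n\|\boldsymbol\Lambda\|<1$ and $H\ne\delta_0$. If $F_n\to F_H$ weakly in probability, then (5) holds.*

**Remark 1.** Slow variation of $V_\zeta$ means that $\zeta$ is in the domain of attraction of the normal law [13]. Thus (5) covers all pairs with equal finite variance, and also laws such as Student's $t_2$. Part (a) also removes the restrictions $c_1+c_2<1$, $c_1<c_2$ and $\sup\|\boldsymbol\Lambda\|<1$ of [23]. Our equation (6) is a symmetric form of equation (6) there.

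Part (b) assumes no regularity of the tails, and it holds for each individual sequence $\boldsymbol\Lambda$. The null hypothesis must be excluded from it, since rescaling $\xi$ has no effect when $\boldsymbol\Lambda=0$.

To describe the spectrum when (5) fails, we return to the model with $d$ groups.

**Assumption 4 (on the general array).** $N\le C_*n$ and $p_a\le(1-\delta)n$ for constants $C_*,\delta>0$. The entries of $\mathbf Z$ are independent, and its rows belong to a fixed finite set of types. Entries in rows of type $\tau$ are distributed as $z_\tau=z_\tau^{(n)}$, where

$$n\mathbb E\big(1-e^{-tz_\tau^2}\big)\to\psi_\tau(t)<\infty\quad(t\ge0),\qquad n\big(\mathbb E[z_\tau;|z_\tau|\le1]\big)^2\to0,\tag{7}$$

with $\psi_\tau(0+)=0$ and $\psi_\tau(\infty)=\infty$.

The measures $n(1-e^{-u})\mathbb P(z_\tau^2\in du)$ have Laplace transforms tending to $\psi_\tau(t+1)-\psi_\tau(t)$. Hence they converge weakly on $[0,\infty)$, to $\sigma_\tau^2\delta_0+(1-e^{-u})\nu_\tau(du)$ say, and

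$$\psi_\tau(t)=\sigma_\tau^2t+\int_{(0,\infty)}(1-e^{-tu})\,\nu_\tau(du).\tag{8}$$

We write $\psi_i,\sigma_i,\nu_i$ for the data of row $i$.

Consider the following system for the law of a random $d\times d$ matrix $T$ with $0<T\le K$. The matrices $\Sigma_1,\dots,\Sigma_N$ are independent. They and $Q$ are finite nonnegative definite $d\times d$ random matrices, and $\Theta\ge0$ is arbitrary.

$$\begin{aligned}
\mathbb Ee^{-\operatorname{Tr}\Theta\Sigma_i}&=\exp\{-\mathbb E\psi_i(\operatorname{Tr}\Theta T)\},&\qquad \mathbf R&=\mathbf A\big(\mathbf A'\operatorname{diag}(\Sigma_i)\mathbf A\big)^{-1}\mathbf A',\\
\mathbb Ee^{-\operatorname{Tr}\Theta Q}&=\exp\{-\langle\psi_i(\operatorname{Tr}\Theta\mathbf R_{ii})\rangle\},& T&\overset d=(J+Q)^{-1}.
\end{aligned}\tag{9}$$

Here $\langle h_i\rangle=n^{-1}\sum_i\mathbb Eh_i$. The inverse defining $\mathbf R$ exists, because $T>0$ and $\psi_i(\infty)=\infty$ imply $\Sigma_i>0$; see (19).

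**Theorem 2.** *Under Assumption 4, system (9) has exactly one solution $T=T_n(s)$ for each $n$ and $s>0$, and*

$$\frac1n\operatorname{Tr}(\mathbf H+s)^{-1}-\frac1{d+s}-\frac{\mathbb E\,\mathbf 1'T\mathbf 1}{s(d+s)^2}\longrightarrow0\quad\text{almost surely}.\tag{10}$$

*Moreover, $\sum_a\mathbb E(p_a-\operatorname{rank}\mathbf X_a)=o(n)$.*

**Remark 2.** By Lemma 3, a law in the domain of attraction of an $\alpha$-stable law, $0<\alpha\le2$, satisfies (7) after scaling, with $\psi(t)=t^{\alpha/2}$. Row scalings can be absorbed into the $\mathbf A_a$. Theorem 2 therefore covers (1) for every $\boldsymbol\Lambda$ and any two such laws, even with different indices. It does not cover laws that admit no normalization (7), such as those with slowly varying tails, although Theorem 1(b) does.

For limits we need a slightly more general average. Call $\mathsf a=(N,(\psi_i),(\mathbf A_a))$ a *design*. For a finite measure $\mathfrak m$ on designs, read (9) with

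$$\langle h_i\rangle=\int\sum_i\mathbb Eh_i\,d\mathfrak m.$$

The earlier case is $\mathfrak m=n^{-1}\delta_{\mathsf a}$. Let $\mathsf a(\lambda)$ have $N=2$, $\mathbf A_1=(\sqrt{1-\lambda^2},\lambda)'$ and $\mathbf A_2=(0,1)'$. Let $\mathsf a_*$ have $N=1$, $p_1=0$ and $\mathbf A_2=1$. Put

$$\mathfrak m_H=c_1\int\delta_{\mathsf a(\lambda)}\,dH(\lambda)+(c_2-c_1)\delta_{\mathsf a_*}.\tag{11}$$

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that $\mathbb P(|\xi|>x)\sim\mathbb P(|\zeta|>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$.*

*(a) If $\boldsymbol\Lambda$ and $\boldsymbol\Gamma$ are diagonal with nonnegative entries, then $F_n$ has almost surely a nonrandom weak limit. Its Stieltjes transform is given, for $\ell=1+s>1$, by*

$$2c_1\ell\,m(\ell^2)=\frac{1-c_1-c_2}{\ell-1}+\frac{c_2-c_1}\ell-\frac1{\ell+1}-\frac{\mathbb E\,\mathbf 1'T\mathbf 1}{(\ell-1)(\ell+1)^2},\tag{12}$$

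*where $T$ is the unique solution of (9) for $\mathfrak m_H$ and $\psi_i(t)=t^{\alpha/2}$.*

*(b) For any $\boldsymbol\Lambda$, every weak limit point of $\mathbb EF_n$ has $1$ in its support.*

*(c) For each $\alpha$, there are models that differ only in the singular vectors of $\boldsymbol\Lambda$ and for which $F_n$ has no common limit.*

*Strategy of the proofs.* We truncate the entries and keep $\varepsilon>0$. Each entry is then replaced, with some probability, by two independent diagonal terms drawn from a solution of the regularized system. This follows the idea of the Franz–Leone interpolation for diluted spin systems [14]. We control it by Gronwall's inequality, which requires no structure in $\mathbf A$. That diagonal terms should suffice is suggested by [8, 9] and by freeness over the diagonal [2].

Uniqueness and the removal of the regularization rest on monotone iteration and a counting identity. Arguments of this kind are familiar from recursive distributional equations and matching problems [1, 20]. For necessity, the main point is that large entries give a positive fraction of the observations a leverage close to one in both groups.

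All arguments apply equally along subsequences of $n$.

## 3. Convergence in expectation

Let $\psi^L$ be (8) with the integral restricted to $(0,L]$. For a law $\pi$ on $\{0\le T\le K\}$, let $\Phi^{\varepsilon,L,L'}(\pi)$ be the law of $(J+Q)^{-1}$ produced by (9) from $T\sim\pi$, with three changes:

- $\psi_i^L$ is used for $\Sigma_i$;
- $\psi_i^{L'}$ is used for $Q$;
- $\mathbf R=\mathbf A(\varepsilon+\mathbf A'\operatorname{diag}(\Sigma_i)\mathbf A)^{-1}\mathbf A'$.

Fix $\varepsilon>0$ and a finite $L\ge1$ that is not an atom of any $\nu_\tau$. By Lemma 1, $\Phi^{\varepsilon,L,L}$ has a fixed point $\pi_n$. Let $\rho_i$ be the corresponding law of $\mathbf R_{ii}$. Until (17), constants may depend on $s,\varepsilon,L$, but not on $n$ or $\mathbf A$.

**Truncation.** Let $\bar{\mathbf Z}$ have entries $\bar z=z\,1_{\{z^2\le L\}}-\mathbb E[z;z^2\le L]$. By (7), the subtracted mean is $o(n^{-1/2})$. Subtracting it therefore changes the square of an entry by $o(1/n)$ in $L^1$. Hence

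$$\mathbb E\bar z=0,\quad|\bar z|\le C,\quad n\mathbb E\bar z^2\le C,\quad n\mathbb E(1-e^{-t\bar z^2})\to\psi^L(t),\tag{13}$$

with locally uniform convergence in $t$.

**Interpolation.** Call

$$\mathbf M=\begin{pmatrix}\boldsymbol\Sigma&\mathbf B\otimes I_d\\-\mathbf B'\otimes I_d&\mathbf Q\end{pmatrix}$$

*admissible* if $\mathbf B$ is a real $N\times n$ matrix and $\boldsymbol\Sigma,\mathbf Q$ are block diagonal and nonnegative definite. With $\tilde{\mathbf A}=\mathbf A\oplus\mathbf I_{dn}$, define

$$G(\mathbf M)=\tilde{\mathbf A}\big[(\varepsilon\mathbf I)\oplus(\mathbf I_n\otimes J)+\tilde{\mathbf A}'\mathbf M\tilde{\mathbf A}\big]^{-1}\tilde{\mathbf A}'.$$

The matrix in brackets has symmetric part at least $\min(\varepsilon,(d+s)^{-1})$, so $\|G\|\le C$. By Schur's formula, the diagonal blocks of $G$ are symmetric and nonnegative definite. Also,

$$G(\mathbf M_1)-G(\mathbf M_2)=-G(\mathbf M_1)(\mathbf M_1-\mathbf M_2)G(\mathbf M_2).\tag{14}$$

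We use $i$ for the first $N$ block indices, $k$ for the last $n$, and $v$ for either.

For $\theta\in[0,1]$, build $\mathbf M_\theta$ from zero, independently over the pairs $(i,k)$. With probability $\theta$, set $\mathbf B_{ik}=\bar z_{ik}$. Otherwise, add $\bar z_{ik}^2\hat T_{ik}$ to $\boldsymbol\Sigma_{ii}$ and $\bar z_{ik}^2\hat R_{ik}$ to $\mathbf Q_{kk}$, where $\hat T_{ik}\sim\pi_n$ and $\hat R_{ik}\sim\rho_i$ are independent of everything else. Put $G_\theta=G(\mathbf M_\theta)$. The lower right corner of $G_1$ is $\mathbf T^\varepsilon(\bar{\mathbf Z})$.

Divide the indices into classes, one for each row type and one for all columns. Let $f$ assign to each class a 1-Lipschitz function of a $d\times d$ matrix, and write $f_v$ for the function of the class of $v$. Set

$$\mathcal F_f(G)=\sum_vf_v(G_{vv}),\qquad \mathcal F_f^*=\sum_i\int f_i\,d\rho_i+\sum_k\int f_k\,d\pi_n,$$

$$D(\theta)=\frac1n\,\mathbb E\sup_f|\mathcal F_f(G_\theta)-\mathcal F_f^*|.$$

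We show that $D(1)\to0$.

By (14), with $\|\cdot\|_1$ the trace norm,

$$|\mathcal F_f(G(\mathbf M_1))-\mathcal F_f(G(\mathbf M_2))|\le C\|\mathbf M_1-\mathbf M_2\|_1.\tag{15}$$

The pair $(i,k)$ contributes to $\mathbf M_\theta$ a matrix of trace norm at most $C|\bar z_{ik}|$. The Efron–Stein inequality thus gives $\operatorname{Var}\mathcal F_f(G_\theta)\le Cn$.

**The initial point.** At $\theta=0$ we have $\mathbf B=0$. The blocks $\boldsymbol\Sigma_{ii}=\sum_k\bar z_{ik}^2\hat T_{ik}$ are independent, and $\mathbf Q_{kk}=\sum_i\bar z_{ik}^2\hat R_{ik}$. Their Laplace transforms are products of factors $1-O(1/n)$. By (13), these transforms differ by $o(1)$ from those of $\Sigma_i$ and $Q$ in the regularized system.

All these matrices have bounded second moments, and the number of distinct laws among them is bounded. By a subsequence argument, the corresponding 1-Wasserstein distances tend to zero. Couple the row blocks independently over $i$ and use (15). For the columns, use $(G_0)_{kk}=(J+\mathbf Q_{kk})^{-1}$ and the fixed point property of $\pi_n$. We obtain

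$$\sup_f|\mathbb E\mathcal F_f(G_0)-\mathcal F_f^*|=o(n).$$

**The derivative.** Suppose now that $f$ has bounded second derivatives. Constants that depend on them are written $C_f$. Let $G^{ik}$ be $G_\theta$ with the contribution of $(i,k)$ removed. Write $G[\mathcal S]$ for the result of adding a $2d\times2d$ matrix $\mathcal S$ to $\mathbf M$ at the indices $i,k$, and put $\Omega=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix}$. Differentiating the product Bernoulli measure gives

$$\frac d{d\theta}\mathbb E\mathcal F_f(G_\theta)=\sum_{i,k}\mathbb E\Big[\mathcal F_f(G^{ik}[z\Omega])-\mathcal F_f(G^{ik}[z^2\hat T\oplus z^2\hat R_i])\Big].$$

Here $z\overset d=\bar z_{ik}$, $\hat T\sim\pi_n$ and $\hat R_i\sim\rho_i$ are new independent variables.

Let $\varphi_v(G;S)$ be the change in $\mathcal F_f$ caused by adding $S\ge0$ to $\mathbf M_{vv}$. Expand both terms by Lemma 2. The term linear in $z$ has mean zero.

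By Lemma 2(b), replacing $G^{ik}$ by $G_\theta$ in the remaining terms costs at most $C_f\,\mathbb Ez^2\,\mathbb E|\bar z_{ik}|\le C_fn^{-3/2}$ per pair. The remainders then sum to at most $C_fn^{-1}n^{3/2}$. Up to an error $C_f\sqrt n$, the derivative therefore equals

$$\sum_{i,k}\mathbb E\Big[\varphi_i(G;z^2G_{kk})-\varphi_i(G;z^2\hat T)+\varphi_k(G;z^2G_{ii})-\varphi_k(G;z^2\hat R_i)\Big],\qquad G=G_\theta.$$

By (15), the function $S\mapsto\varphi_v(G;z^2S)$ is $Cz^2$-Lipschitz, with $C$ independent of $f$. Sum the first difference over $k$ for fixed $i$. Sum the second over the rows of each type for fixed $k$. The definition of $D$ then gives

$$\Big|\frac d{d\theta}\mathbb E\mathcal F_f(G_\theta)\Big|\le CnD(\theta)+C_f\sqrt n.\tag{16}$$

All arguments of the $f_v$ lie in a fixed compact set, and additive constants cancel in $\mathcal F_f-\mathcal F_f^*$. So for each $\eta>0$, the supremum defining $D$ can be restricted to a finite set of smooth $f$ at cost $\eta$. The variance bound, the initial estimate and (16) yield

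$$D(\theta)\le\eta+o(1)+C\int_0^\theta D(u)\,du$$

uniformly in $\theta$, with $C$ independent of $\eta$. Gronwall's inequality gives $D(1)\to0$. In particular,

$$\frac1n\sum_k\mathbb E\,\mathbf T^\varepsilon(\bar{\mathbf Z})_{kk}-\int T\,d\pi_n\to0.\tag{17}$$

**Removing the regularization.** Put $\bar T^\varepsilon=n^{-1}\sum_k\mathbb E\,\mathbf T^\varepsilon(\mathbf Z)_{kk}$ for $\varepsilon\ge0$. Let $T$ be the solution of (9), which exists and is unique by Lemma 1. Counting the deleted entries gives

$$\mathbb E\operatorname{rank}(\mathbf Z-\bar{\mathbf Z})\le C_*n\max_\tau\nu_\tau(L,\infty)+o(n).$$

The difference $\mathbf T^\varepsilon(\mathbf Z)-\mathbf T^\varepsilon(\bar{\mathbf Z})$ has norm at most $d+s$ and rank at most $2d\operatorname{rank}(\mathbf Z-\bar{\mathbf Z})$. By (17) and Lemma 1(b), $\limsup_n\|\bar T^\varepsilon-\mathbb ET\|$ can therefore be made arbitrarily small by taking $\varepsilon$ small and $L$ large.

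By (4) and Lemma 1(a),

$$\operatorname{Tr}J(\bar T^\varepsilon-\bar T^0)+\frac1n\sum_a\mathbb E(p_a-\operatorname{rank}\mathbf X_a)=\operatorname{Tr}J(\bar T^\varepsilon-\mathbb ET).$$

Both terms on the left are nonnegative. The first controls $\|\bar T^\varepsilon-\bar T^0\|$, because $\bar T^\varepsilon\ge\bar T^0$. Hence $\bar T^0-\mathbb ET\to0$, and the expected rank deficiency is $o(n)$. By (3), this proves (10) in expectation.

## 4. Martingale concentration

If one column of $\mathbf Z$ is changed, the old and new row spaces of $\mathbf X_a$ share a subspace of codimension at most one in each. So $\mathbf P_a$ changes by rank at most two, and $\operatorname{Tr}(\mathbf H+s)^{-1}$ changes by at most $2d/s$.

The martingale obtained by revealing the columns one at a time thus has bounded differences. Azuma's inequality gives

$$\mathbb P\Big(\big|\operatorname{Tr}(\mathbf H+s)^{-1}-\mathbb E\operatorname{Tr}(\mathbf H+s)^{-1}\big|>\eta n\Big)\le2\exp\Big(-\frac{n\eta^2s^2}{8d^2}\Big).$$

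The Borel–Cantelli lemma completes the proof of Theorem 2. ∎

The same argument applies to the traces of powers of $\mathbf P_x\mathbf P_y\mathbf P_x$. Thus, for a nonrandom limit, almost sure convergence of $F_n$, convergence in probability, and convergence of $\mathbb EF_n$ are equivalent. This requires no assumption on the entry laws.

## 5. The equation for the Stieltjes transform of the LSD

When $\mathbf X$ and $\mathbf Y$ have full rank, $\mathbf U'\mathbf U$ has the eigenvalues $1\pm r_i$ and $q-p$ further eigenvalues equal to one [23, Theorem 1]. With $\ell=1+s$, this gives

$$\operatorname{Tr}(\mathbf H+s)^{-1}=\frac{n-p-q}{\ell-1}+\frac{q-p}\ell-2\ell p\int\frac{dF_n(x)}{x-\ell^2}.$$

In general, the error in this identity is at most a constant times the rank deficiency, which is $o(n)$ in expectation.

**Proof of Theorem 3(a).** By Lemma 3, a common scaling of $\mathbf W$ and $\mathbf Y$ gives (7) with $\psi(t)=t^{\alpha/2}$. For diagonal $\boldsymbol\Lambda$ and $\boldsymbol\Gamma$, the matrix $\mathbf R$ splits as a direct sum. So (9) is the system for

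$$\mathfrak m_n=\frac1n\sum_{j\le p}\delta_{\mathsf a(\lambda_j)}+\frac{q-p}n\delta_{\mathsf a_*},$$

and $\mathfrak m_n\to\mathfrak m_H$.

Let $\pi_n$ be a fixed point of $\Phi^{\varepsilon,L,L}$ for $\mathfrak m_n$. These laws live on a compact set, and the regularized $\mathbf R$ is a bounded continuous function of $(\lambda,\Sigma_1,\Sigma_2)$. Hence every limit point of $\pi_n$ is a fixed point for $\mathfrak m_H$.

Let $T_n$ and $T$ solve (9) for $\mathfrak m_n$ and $\mathfrak m_H$. Lemma 1(b) gives $\limsup\|\mathbb ET_n-\mathbb ET\|\le2\omega(\varepsilon,L)$, so $\mathbb ET_n\to\mathbb ET$. Theorem 2 now gives (12) for every limit point of $\mathbb EF_n$. A law on $[0,1]$ is determined by its Stieltjes transform on $(1,\infty)$, and Section 4 gives almost sure convergence. ∎

**Proof of Theorem 1(a).** Choose $x_n\to\infty$ with $nV_\zeta(x_n)=x_n^2$. By (5) and Lemma 3, both $\xi/x_n$ and $\zeta/x_n$ satisfy (7) with $\psi(t)=t$. Nothing else about the entries is used below.

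Now $\Sigma_i=\mathbb ET$ and $Q=\langle\mathbf R_{ii}\rangle$ are deterministic, and hence so is $T$. Write

$$T=\begin{pmatrix}t_1&t\\t&t_2\end{pmatrix},\qquad\text{so that}\qquad \mathbf A'\operatorname{diag}(\Sigma_i)\mathbf A=\begin{pmatrix}t_1\mathbf I_p&t\boldsymbol\Lambda\\t\boldsymbol\Lambda'&t_2\mathbf I_q\end{pmatrix}.$$

The entry $nQ_{ab}$ is the trace of $\mathbf A_b'\mathbf A_a$ times the $(a,b)$ block of the inverse of this matrix. It depends only on the singular values of $\boldsymbol\Lambda$. We may therefore take $\boldsymbol\Lambda$ and $\boldsymbol\Gamma$ diagonal in (9). The preceding proof then gives a limit $F_H$ satisfying (12), with $\psi(t)=t$.

Put $U=t^2/(t_1t_2)<1$ and $\chi=c_1\int\lambda^2(1-U\lambda^2)^{-1}dH$. For $\mathfrak m_H$, inversion of the $2\times2$ blocks gives

$$Q_{aa}=\frac{c_a+U\chi}{t_a},\qquad Q_{12}=-\frac{t\chi}{t_1t_2},\qquad\text{while}\qquad J=\frac1{\ell^2-1}\begin{pmatrix}\ell&-1\\-1&\ell\end{pmatrix}.$$

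Since $\chi<(1-U)^{-1}$, the off-diagonal entry of $T^{-1}-Q=J$ forces $t>0$. With $w=U((1-U)^{-1}-\chi)>0$, the matrix equation is equivalent to

$$t=(\ell^2-1)w,\qquad t_a=(\ell^2-1)(1-c_a+w)/\ell.$$

This gives (6), and substitution in (12) gives the stated relation between $w$ and $m$. Conversely, a positive solution of (6) with $U<1$ defines a solution of (9) by the last display. It is therefore unique. ∎

We also need the mean of $F_H$. As $\ell\to\infty$, we have $\ell^2w\to1-c_1-c_2+c_1\int x\,dF_H$. Thus $w\to0$ and $U\to0$, and (6) gives $w/U\to1-c_1\int\lambda^2dH$. Consequently,

$$1-c_1-c_2+c_1\int x\,dF_H(x)=\frac{(1-c_1)(1-c_2)}{1-c_1\int\lambda^2\,dH(\lambda)}.\tag{18}$$

So the mean of $F_H$ is strictly increasing in $\int\lambda^2dH$, and it exceeds $c_2$ unless $H=\delta_0$.

## 6. Failure of universality

**Proof of Theorem 1(b).** We first show that $1\notin\operatorname{supp}F_H$. Take normal entries. Since $c_1+c_2<1$, the eigenvalues of $\mathbf Z\mathbf Z'/n$ eventually lie in an interval $[\kappa_1,\kappa_2]\subset(0,\infty)$, almost surely [4]. For unit vectors $\mathbf X'u$ and $\mathbf Y'v$, we then have

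$$|\mathbf X'u-\mathbf Y'v|^2\ge n\kappa_1(1-\|\boldsymbol\Lambda\|)(|u|^2+|v|^2)\ge2(1-\|\boldsymbol\Lambda\|)\kappa_1/\kappa_2.$$

Hence $r_1$ stays away from one, as claimed.

Now assume $\mathbb EF_n\to F_H$. Write $g_\xi(x)=V_\xi(x)/x^2$ and $g_\zeta(x)=V_\zeta(x)/x^2$. These functions are positive and tend to zero. Dividing $\mathbf W$ and $\mathbf Y$ by the same number does not change $F_n$.

*Step 1: $V_\xi/V_\zeta$ is bounded above and away from zero at infinity.*

Suppose that the ratio tends to infinity along $x_j\to\infty$. Take $n=\lceil(g_\xi(x_j)g_\zeta(x_j))^{-1/2}\rceil$ and divide the data by $x_j$. Then $ng_\xi(x_j)\to\infty$ and $ng_\zeta(x_j)\to0$.

Put $\gamma^2=1-\sup\|\boldsymbol\Lambda\|^2$. By Lemma 5, for each $\eta>0$ there is a subspace of $\mathbb R^p$ of dimension $p-o_{\mathbb P}(n)$ on which

$$|\mathbf W'\boldsymbol\Gamma'u|\ge\gamma|u|,\qquad|\mathbf Y'\boldsymbol\Lambda'u|\le\eta|u|.$$

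Let $\mathbf P_w$ project onto the row space of $\mathbf W$. The display implies $\operatorname{Tr}\mathbf P_w\mathbf P_x\ge(1-\eta^2/\gamma^2)p-o_{\mathbb P}(n)$. Both projections have rank at most $p$, so $\|\mathbf P_x-\mathbf P_w\|_{\rm HS}^2=o_{\mathbb P}(n)$.

By exchangeability of the columns, $\mathbb E\mathbf P_w$ has an eigenvalue of multiplicity at least $n-1$, which is at most $p/(n-1)$. Its remaining eigenvalue is at most one. Independence gives

$$\mathbb E\operatorname{Tr}\mathbf P_w\mathbf P_y\le\frac{pq}{n-1}+1.$$

Hence $\int x\,dF_H\le c_2$, contradicting (18).

Suppose instead that the ratio tends to zero along $x_j$, and choose $n$ and the scaling in the same way. Fix $\lambda_0>0$ with $H((\lambda_0,1])>0$. By Lemma 5, there is $b>0$ with the following property. For each $\eta\in(0,\lambda_0)$, with probability tending to one, some subspace of dimension at least $bn$ satisfies

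$$|\mathbf Y'\boldsymbol\Lambda'u|\ge\lambda_0|u|,\qquad|\mathbf W'\boldsymbol\Gamma'u|\le\eta|u|.$$

By the min–max principle, at least $bn$ of the $r_i^2$ are then at least $1-\eta^2/(\lambda_0-\eta)^2$. This contradicts $1\notin\operatorname{supp}F_H$.

*Step 2: $V_\zeta$ is slowly varying.*

Otherwise, Lemma 3(a) gives $\kappa_0>0$ and $x_j\to\infty$ with $\mathbb P(|\zeta|>x_j)\ge\kappa_0g_\zeta(x_j)$. Take $n=\lfloor b/g_\zeta(x_j)\rfloor$ for a small constant $b>0$, and divide the data by $x_j$.

Let $I$ be the set of rows of $\mathbf Z$ that belong to $\mathbf Y$. Then

$$\sum_{i\in I}(\mathbf A_1\mathbf A_1')_{ii}=\operatorname{Tr}\boldsymbol\Lambda'\boldsymbol\Lambda,\qquad\sum_{i\in I}(\mathbf A_2\mathbf A_2')_{ii}=q.$$

Both sums eventually exceed $\beta n$, where $\beta=\frac12c_1\int\lambda^2dH>0$. By Step 1, we can choose $b$ so that $ng_\xi(x_j)$ and $ng_\zeta(x_j)$ are at most $\beta/8$. Also, $n\mathbb P(|\zeta|>x_j)\ge\kappa_0b/2$ eventually. Lemma 6 gives $1\in\operatorname{supp}F_H$, a contradiction.

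*Step 3: the ratio tends to one.*

Let $r\in(0,\infty)$ be the upper limit of $V_\xi/V_\zeta$, attained along $x_j\to\infty$. Since $V_\xi$ is nondecreasing and $V_\zeta$ is slowly varying, the definition of $r$ forces $V_\xi(tx_j)/V_\xi(x_j)\to1$ for each $t\ge1$.

Choose $t_j\to\infty$ so slowly that $V(t_j^2x_j)/V(x_j)\to1$ for both $V=V_\xi$ and $V=V_\zeta$. Put $y_j=t_jx_j$. By monotonicity, for all $u>0$,

$$V_\xi(uy_j)/V_\zeta(y_j)\to r,\qquad V_\zeta(uy_j)/V_\zeta(y_j)\to1.$$

The same conclusion holds when $r$ is the lower limit. In that case use $t\le1$, and let $t_j\to0$ slowly.

Along $n=\lfloor1/g_\zeta(y_j)\rfloor$, Lemma 3 shows that $\xi/(\sqrt r\,y_j)$ and $\zeta/y_j$ satisfy (7) with $\psi(t)=t$. Multiply $\mathbf X$ on the left by $(\boldsymbol\Lambda\boldsymbol\Lambda'+r\boldsymbol\Gamma\boldsymbol\Gamma')^{-1/2}$. This gives model (1) for these entries, with each singular value $\lambda$ replaced by

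$$\frac{\lambda}{\sqrt{\lambda^2+r(1-\lambda^2)}}.$$

Let $H_r$ be the image of $H$ under this map. By Section 5, $\mathbb EF_n\to F_{H_r}$ along the subsequence. So (18) forces $\int\lambda^2dH_r=\int\lambda^2dH$. As $H((0,1))>0$, we get $r=1$. ∎

**Proof of Theorem 3(b).** Put $\beta=c_1/2$, and choose $x_n\to\infty$ with $n\max(g_\xi,g_\zeta)(x_n)=\beta/8$. By Karamata's theorem, $\mathbb P(|\xi|>x)/g_\xi(x)\to1-\alpha/2$, and likewise for $\zeta$. The two tails are equivalent, so Lemma 6 applies to $\mathbf Z/x_n$, with $I$ the set of all rows. ∎

**Proof of Theorem 3(c).** Let $\xi$ and $\zeta$ have the same symmetric $\alpha$-stable law. Take $p=q$ even, $c_1=c_2=c<1/2$, $\boldsymbol\Gamma=\mathbf I/\sqrt2$ and $\boldsymbol\Lambda=\mathbf O/\sqrt2$. We compare $\mathbf O=\mathbf I$ with the direct sum of planar rotations by $\pi/4$.

Write $\mathbf Z\mathbf Z'=\mathbf D^{1/2}\mathbf C\mathbf D^{1/2}$, where $\mathbf D$ is the diagonal part of $\mathbf Z\mathbf Z'$. Let $\mathcal V_a$ be the range of $\mathbf D^{1/2}\mathbf A_a$. The $r_i$ are the cosines of the principal angles between $\mathbf C^{1/2}\mathcal V_1$ and $\mathbf C^{1/2}\mathcal V_2$.

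By symmetry, $\mathbb E\mathbf C_{ij}^2=1/n$ for $i\ne j$. Hence $\mathbb E\|\mathbf C^{1/2}-\mathbf I\|^2_{\rm HS}\le N^2/n$. For any invertible $\mathbf S$ and subspace $\mathcal V$, the corresponding projections satisfy

$$\|\mathbf P_{\mathbf S\mathcal V}-\mathbf P_{\mathcal V}\|_{\rm HS}^2=2\|(\mathbf I-\mathbf P_{\mathbf S\mathcal V})(\mathbf I-\mathbf S)\mathbf P_{\mathcal V}\|_{\rm HS}^2\le2\|\mathbf I-\mathbf S\|_{\rm HS}^2.$$

Replacing $\mathbf C$ by $\mathbf I$ therefore changes the $j$th moment of $\mathbb EF_n$ by $O(j\sqrt c)$.

After this replacement, the problem splits into identically distributed problems with two canonical correlations each. Each involves four entries of $\mathbf D$. After scaling, these converge in law to i.i.d. positive $(\alpha/2)$-stable variables $S_1,\dots,S_4$. The expected spectral law thus has a limit $F^{\mathbf O}$ that does not depend on $c$. In the limiting problem,

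$$\frac1{(1-r_1^2)(1-r_2^2)}=\frac{\det\big(\operatorname{diag}(S_1,S_2)+O\operatorname{diag}(S_3,S_4)O'\big)}{S_1S_2}.$$

For $O=I$, the determinant is $(S_1+S_3)(S_2+S_4)$. For the rotation, it is the average of this product and $(S_1+S_4)(S_2+S_3)$. The two products have the same law and differ almost surely, and $\mathbb E|\log S_1|<\infty$.

By strict concavity of the logarithm, the two laws $F^{\mathbf O}$ give different values of $\int\log(1-x)\,dF^{\mathbf O}$. So they differ in some moment. For small $c$, that moment also separates the two original sequences. ∎

## 7. Some Lemmas

**Lemma 1.** *Let the exponents $\psi_i$ belong to a fixed finite set, as in Assumption 4. Suppose that $\int N\,d\mathfrak m\le C_*$ and $\int p_a\,d\mathfrak m\le1-\delta$ for all $a$. Put $\bar c=\sum_a\int p_a\,d\mathfrak m$.*

*(a) System (9) has exactly one solution $\pi^0$, and $\int\operatorname{Tr}JT\,d\pi^0=d-\bar c$.*

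*(b) For $\varepsilon>0$, the map $\Phi^{\varepsilon,L,L}$ has a fixed point. Every fixed point $\pi$ satisfies*

$$\Big\|\int T\,d\pi-\int T\,d\pi^0\Big\|\le\omega(\varepsilon,L).$$

*The function $\omega$ depends only on $s,d,\delta,C_*$ and the set of exponents. It tends to zero as $\varepsilon\to0$ and $L\to\infty$.*

*Proof.* In the first two steps, $K$ may be any positive definite matrix.

*Step 1: monotonicity.* Write $\pi\preceq\pi'$ if the two laws have a coupling with $T\le T'$. In that case, the norm of $\mathbb ET'-\mathbb ET$ is at most $\|K\|\operatorname{Tr}J(\mathbb ET'-\mathbb ET)$. If this trace vanishes, the laws are equal. By gluing couplings, a monotone sequence of laws can be realized by an almost surely monotone sequence of matrices.

The Laplace transforms in (9) correspond to

$$\Sigma_i=\sigma_i^2\mathbb ET+\sum_ju_jT_j,\qquad Q=\langle\sigma_i^2\mathbf R_{ii}\rangle+\sum_j\tilde u_jR_j.\tag{19}$$

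Here $(u_j,T_j)$ and $(\tilde u_j,R_j)$ are Poisson processes with intensities $\nu_i\otimes\pi$ and $\langle\nu_i\otimes\delta_{\mathbf R_{ii}}\rangle$. Truncation deletes the points with $u_j>L$ and those with $\tilde u_j>L'$.

Matrix inversion reverses order. So $\Phi^{\varepsilon,L,L'}(\pi)$ increases with $\pi$, $\varepsilon$, $L$ and $K$, and decreases with $L'$.

For $\varepsilon>0$, the map is weakly continuous, since $\mathbf R$ is bounded and continuous in the $\Sigma_i$. Its iterates from $\delta_K$ therefore decrease to a fixed point $\pi^{\varepsilon,L,L'}$. This fixed point dominates every $\pi$ with $\pi\preceq\Phi^{\varepsilon,L,L'}(\pi)$.

*Step 2: a counting identity.* Consider any fixed point, allowing $\varepsilon=0$. Adding $uT$ to $\Sigma_i$ changes $\mathbf R_{ii}$ into $(I+u\mathbf R_{ii}T)^{-1}\mathbf R_{ii}$. Adding $uR$ to $Q$ changes $T=(J+Q)^{-1}$ into $T(I+uRT)^{-1}$.

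We use the Mecke formula [16, Theorem 4.1]: for a Poisson process $\Pi$ of intensity $\mu$ and any $h\ge0$,

$$\mathbb E\sum_{x\in\Pi}h(x,\Pi)=\int\mathbb Eh(x,\Pi+\delta_x)\,\mu(dx).$$

Applied to (19), it gives

$$\langle\operatorname{Tr}\Sigma_i\mathbf R_{ii}\rangle=b(L),\qquad\mathbb E\operatorname{Tr}Q(J+Q)^{-1}=b(L'),$$

where, with $T$ independent of $\mathbf R$,

$$b(L)=\Big\langle\sigma_i^2\operatorname{Tr}\mathbf R_{ii}T+\int_{(0,L]}\operatorname{Tr}\big[u\mathbf R_{ii}T(I+u\mathbf R_{ii}T)^{-1}\big]\,\nu_i(du)\Big\rangle.$$

The two left sides equal $\bar c-\varepsilon\langle\operatorname{Tr}\mathbf R_{ii}\rangle$ and $d-\mathbb E\operatorname{Tr}JT$, respectively. Therefore

$$\mathbb E\operatorname{Tr}JT=d-\bar c+\varepsilon\langle\operatorname{Tr}\mathbf R_{ii}\rangle+b(L)-b(L').\tag{20}$$

The trace under the integral lies in $[0,d]$, so $0\le b(\infty)-b(L')\le dC_*\max_\tau\nu_\tau(L',\infty)$.

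*Step 3: lower bounds.* Take $L=L'=\infty$, and replace $K$ by the smaller matrix $sI_d$. All iterates from $\delta_{sI_d}$ are then supported on diagonal matrices. Their limit is the law of a matrix $\operatorname{diag}(t_1^\varepsilon,\dots,t_d^\varepsilon)$, and it is dominated by $\pi^{\varepsilon,\infty,\infty}$.

Each $t_a^\varepsilon$ solves the scalar system for the single group $a$. So (20) gives $\mathbb Et_a^\varepsilon\ge s\delta$. Also $t_a^\varepsilon\le s$, and $\psi_i$ is concave. The corresponding scalar variables $\Sigma_i^{(a)}$ therefore satisfy

$$\mathbb P(\Sigma_i^{(a)}\le\eta)\le e\,\mathbb Ee^{-\Sigma_i^{(a)}/\eta}\le\exp\{1-\delta\psi_i(s/\eta)\}.\tag{21}$$

This tends to zero with $\eta$, uniformly in $\varepsilon$.

Let $\varepsilon\downarrow0$ along a sequence in the scalar system. Then $t_a^\varepsilon\downarrow t_a$, with $\mathbb Et_a\ge s\delta$. By (21), the $\mathbf R_{ii}$ increase to finite limits. The scalar $Q$ increases to $1/t_a-1/s\in[0,\infty]$, and monotone convergence gives

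$$\mathbb Ee^{-\theta Q}=\exp\{-\langle\psi_i(\theta\mathbf R_{ii})\rangle\},\qquad\theta>0.$$

Since $\mathbb P(t_a>0)>0$, the exponent is finite. By dominated convergence, it tends to zero as $\theta\downarrow0$. Hence $Q<\infty$ and $t_a>0$ almost surely.

*Step 4: conclusion.* Return to the original $K$. As $\varepsilon\downarrow0$, the laws $\pi^{\varepsilon,\infty,\infty}$ decrease to a law $\pi^0$. By Step 3, it is concentrated on positive definite matrices. Monotone convergence in each equation shows that $\pi^0$ solves (9).

Any other solution is dominated by each $\pi^{\varepsilon,\infty,\infty}$, and hence by $\pi^0$. By (20), both solutions have $\mathbb E\operatorname{Tr}JT=d-\bar c$. They are therefore equal, which proves (a).

The law $\pi^+=\pi^{\varepsilon,\infty,L}$ dominates $\pi^0$ and every fixed point $\pi$ of $\Phi^{\varepsilon,L,L}$. It also dominates the diagonal law of Step 3. For any $\eta>0$, a finite rank comparison gives

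$$\varepsilon\operatorname{Tr}\mathbf R\le d\,\#\{i:\Sigma_i\not\ge\eta I\}+\frac\varepsilon\eta\sum_ap_a.$$

Thus (20) and (21) imply

$$\int\operatorname{Tr}JT\,d\pi^+\le d-\bar c+d^2C_*\max_\tau e^{1-\delta\psi_\tau(s/\eta)}+\frac{d\varepsilon}\eta+dC_*\max_\tau\nu_\tau(L,\infty).$$

For both $\pi^0$ and $\pi$, the same integral is at least $d-\bar c$. Take $\eta=\sqrt\varepsilon$, and compare each of these laws with $\pi^+$ as in Step 1. This proves (b). ∎

**Lemma 2.** *Use the notation of Section 3, with $f$ having bounded second derivatives. There are functions $l_{ik}(G)$ and $e_{ik}(G)\ge0$, with $\sum_{i,k}e_{ik}\le Cn^{3/2}$, such that the following statements hold for admissible $\mathbf M$, bounded $z$, and bounded $\hat T,\hat R,S\ge0$.*

*(a) Up to errors of size at most $C_fz^2e_{ik}(G)$,*

$$\mathcal F_f(G[z\Omega])-\mathcal F_f(G)=\varphi_i(G;z^2G_{kk})+\varphi_k(G;z^2G_{ii})+z\,l_{ik}(G),$$

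$$\mathcal F_f(G[z^2\hat T\oplus z^2\hat R])-\mathcal F_f(G)=\varphi_i(G;z^2\hat T)+\varphi_k(G;z^2\hat R).$$

*(b) As functions of $\mathbf M$ in operator norm, $e_{ik}$ is $C_f$-Lipschitz and $\varphi_v(\cdot\,;S)$ is $C_f\|S\|$-Lipschitz.*

*Proof.* Transposing $G$ only changes the signs of its two off-diagonal corners, so $\|G_{uv}\|=\|G_{vu}\|$. Put $a_v=\|G_{vi}\|$ and $b_v=\|G_{vk}\|$. Then $\sum_v(a_v^2+b_v^2)\le C$.

Let $\mathcal D$ be the block diagonal matrix for which the derivative of $f_v$ at $G_{vv}$ is $\Xi\mapsto\operatorname{Tr}\mathcal D_{vv}\Xi$. Define

$$e_{ik}=\|G_{ik}\|+\|(G\mathcal DG)_{ik}\|+\|(G\mathcal DG)_{ki}\|+\sum_va_vb_v(a_v+b_v).$$

Both $G$ and $G\mathcal DG$ have bounded norm. So the block norms along any row or column have bounded sum of squares, and sum at most $C\sqrt n$. This gives $\sum_{i,k}e_{ik}\le Cn^{3/2}$.

By (14), the matrices $G$ and $G\mathcal DG$, and the vectors $a,b\in\ell^2$, are Lipschitz in $\mathbf M$. This proves (b) for $e_{ik}$. For $\varphi_v$, use

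$$\varphi_v(G;S)=-\int_0^1\operatorname{Tr}\big[S\,(G\mathcal DG)_{vv}\big]\,du,$$

where the integrand is evaluated after adding $uS$ to $\mathbf M_{vv}$.

For (a), let $\mathcal S$ be either perturbation. Let $\mathcal E$ be the inclusion of the blocks $i,k$, and put $g=\mathcal E'G\mathcal E$ and $g_0=G_{ii}\oplus G_{kk}$. By (14),

$$G[\mathcal S]=G-G\mathcal E\Upsilon\mathcal E'G,\qquad\Upsilon=\mathcal S-\mathcal S\mathcal E'G[\mathcal S]\mathcal E\mathcal S,\qquad\Upsilon(I+g\mathcal S)=\mathcal S.$$

In particular, $\|\Upsilon\|\le C|z|$.

Set $\Upsilon^0=\mathcal S(I+g_0\mathcal S)^{-1}$. For the second perturbation, it is block diagonal. For $\mathcal S=z\Omega$,

$$\Upsilon^0=\begin{pmatrix}z^2G_{kk}&zI\\-zI&z^2G_{ii}\end{pmatrix}\begin{pmatrix}(I+z^2G_{ii}G_{kk})^{-1}&0\\0&(I+z^2G_{kk}G_{ii})^{-1}\end{pmatrix}.$$

For $B_1,B_2\ge0$, Woodbury's formula gives $\|(I+B_1B_2)^{-1}\|\le1+\|B_1\|\|B_2\|$. So $\|\Upsilon^0\|\le C|z|$ in both cases, and

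$$\Upsilon-\Upsilon^0=-\Upsilon(g-g_0)\Upsilon^0=O(z^2\|G_{ik}\|).$$

It follows that

$$G[\mathcal S]_{vv}-G_{vv}=\Delta_v^i+\Delta_v^k+\Xi_v+O\big(z^2\|G_{ik}\|(a_v^2+b_v^2)\big),$$

where

$$\Delta_v^i=-G_{vi}\Upsilon^0_{11}G_{iv},\quad\Delta_v^k=-G_{vk}\Upsilon^0_{22}G_{kv},\quad\Xi_v=-G_{vi}\Upsilon^0_{12}G_{kv}-G_{vk}\Upsilon^0_{21}G_{iv}.$$

Adding only $S$ at index $i$ changes $G_{vv}$ by $-G_{vi}S(I+G_{ii}S)^{-1}G_{iv}$. Hence $\Delta_v^i$ and $\Delta_v^k$ are exactly the changes caused by the two separate diagonal additions in (a).

The norms of $\Delta_v^i$, $\Delta_v^k$ and $\Xi_v$ are at most $Cz^2a_v^2$, $Cz^2b_v^2$ and $C|z|a_vb_v$. By Taylor's formula, the increment of $f_v$ under their sum equals

$$[f_v(G_{vv}+\Delta_v^i)-f_v(G_{vv})]+[f_v(G_{vv}+\Delta_v^k)-f_v(G_{vv})]+\operatorname{Tr}\mathcal D_{vv}\Xi_v,$$

up to an error $C_fz^2a_vb_v(a_v+b_v)$. Finally,

$$\sum_v\operatorname{Tr}\mathcal D_{vv}\Xi_v=-\operatorname{Tr}\Upsilon^0_{12}(G\mathcal DG)_{ki}-\operatorname{Tr}\Upsilon^0_{21}(G\mathcal DG)_{ik}.$$

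This vanishes for the second perturbation. For the first, $\Upsilon^0_{12}=zI+O(|z|^3)$ and $\Upsilon^0_{21}=-zI+O(|z|^3)$. So (a) holds with $l_{ik}=\operatorname{Tr}(G\mathcal DG)_{ik}-\operatorname{Tr}(G\mathcal DG)_{ki}$. ∎

**Lemma 3.** *Let $\xi$ be nondegenerate, and centered if its variance is finite. Put $V=V_\xi$, and let $\xi^*$ be an independent copy.*

*(a) $V$ is slowly varying if and only if $x^2\mathbb P(|\xi|>x)/V(x)\to0$.*

*(b) $(\mathbb E[\xi;|\xi|\le x])^2=o(V(x))$, and $\mathbb E\min((\xi-\xi^*)^2,x^2)\ge V(x)/3$ for large $x$.*

*(c) Suppose that $x_n\to\infty$ and $v_n(u):=nV(ux_n)/x_n^2\to bu^{2-\alpha}$ for all $u>0$, where $b>0$ and $0<\alpha\le2$. Then $\xi/x_n$ satisfies (7) with $\psi(t)=b\,\Gamma(2-\alpha/2)\,t^{\alpha/2}$.*

*Such $x_n$ exist for every $b$ if $V$ is slowly varying and $\alpha=2$, or if $\mathbb P(|\xi|>x)$ is regularly varying with index $-\alpha\in(-2,0)$.*

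*Proof.* We have $V(x)=\int_0^x2u\,\mathbb P(|\xi|>u)\,du$. Thus

$$V(x)-V(x/2)\ge\tfrac34x^2\mathbb P(|\xi|>x),\qquad V(tx)-V(x)\le t^2x^2\mathbb P(|\xi|>x)\quad(t>1).$$

This proves (a).

Let $\xi_x$ be either $\xi\,1_{\{|\xi|\le x\}}$ or $\xi$ clipped to $[-x,x]$. If the variance is finite, then $\mathbb E\xi_x\to0$. Otherwise $V(x)\to\infty$, and for every $M$,

$$|\mathbb E\xi_x|\le M+\sqrt{V(x)\mathbb P(|\xi|>M)}.$$

In both cases $(\mathbb E\xi_x)^2=o(V(x))$. The clipped variable therefore has variance $(1-o(1))V(x)$. It also satisfies $|\xi_x-\xi_x^*|\le2\min(|\xi-\xi^*|,x)$. This proves (b).

For (c), integration by parts gives

$$n\mathbb E\big(1-e^{-t\xi^2/x_n^2}\big)=\int_0^\infty2t^2u\,e^{-tu^2}v_n(u)\,du.$$

Since $v_n(u)\le\max(1,u^2)v_n(1)$, dominated convergence gives the first limit in (7). The second follows from (b). In the two listed cases, $V$ is regularly varying with index $2-\alpha$, by Karamata's theorem when $\alpha<2$. So it suffices to solve $nV(x_n)=bx_n^2$. ∎

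The next estimate adapts Esseen's Fourier argument for concentration functions [12].

**Lemma 4.** *Let the vector $z$ have independent real coordinates, let $z^*$ be an independent copy, and let $0\le R\le I$ be deterministic. Put $\mu=\sum_iR_{ii}\,\mathbb E\min((z_i-z_i^*)^2,1)$. Then*

$$\mathbb E(1+z'Rz)^{-1}\le C\mu^{-1/2},$$

*with an absolute constant $C$.*

*Proof.* Let $\gamma\sim N(0,R)$ and $u_i=z_i-z_i^*$. Every characteristic function $\phi$ satisfies $|\phi|\le e^{-(1-|\phi|^2)/2}$. Hence, for $\theta>0$,

$$\mathbb Ee^{-\theta z'Rz/2}=\mathbb Ee^{\mathrm i\sqrt\theta\,\gamma'z}\le\mathbb E_\gamma\exp\Big\{-\frac12\sum_i\mathbb E_u\big(1-\cos(\sqrt\theta\,\gamma_iu_i)\big)\Big\}.$$

Put $\mu_\theta=\sum_i\mathbb E\min(\theta R_{ii}u_i^2,1)$, so that $\mu_\theta\ge\min(\theta,1)\mu$. Apply Jensen's inequality with the probability measure $\mu_\theta^{-1}\min(\theta R_{ii}u^2,1)\,\mathbb P(u_i\in du)$ on pairs $(i,u)$. With $g$ standard normal, the right side is at most

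$$\sup_{b>0}\mathbb E\exp\Big\{-\frac{\mu_\theta(1-\cos bg)}{2\min(b^2,1)}\Big\}.$$

The density of $bg$ modulo $2\pi$ is at most $C/\min(b,1)$. So this supremum is at most $C\mu_\theta^{-1/2}$. Integrating against $\frac12e^{-\theta/2}d\theta$ finishes the proof. ∎

For a matrix $\mathbf Z$, put $\mathcal N(\mathbf Z)=\operatorname{Tr}\mathbf Z\mathbf Z'(\mathbf I+\mathbf Z\mathbf Z')^{-1}$.

**Lemma 5.** *Every random matrix satisfies $\mathbb E\mathcal N(\mathbf Z)\le\sum_{i,k}\mathbb E\min(z_{ik}^2,1)$.*

*Now let $\mathbf Z$ have $n$ columns, at most $(1-\delta)n$ rows, and i.i.d. entries distributed as $\xi/x_n$. Here $\xi$ is as in Lemma 3 and $x_n\to\infty$. Put $\phi_n=nV_\xi(x_n)/x_n^2$.*

*(a) If $\phi_n\to0$, the expected number of singular values above any fixed $\eta>0$ is $o(n)$.*

*(b) If $\phi_n\to\infty$, the expected number of singular values below one is $o(n)$.*

*Proof.* By interlacing, a rank one perturbation changes $\mathcal N$ by at most one. Delete the entries of modulus greater than one, and bound $\mathcal N$ of the remaining matrix by its squared Hilbert–Schmidt norm. This proves the first claim, and (a) follows.

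For (b), let $z_i'$ be row $i$ and let $\mathbf Z_{(i)}$ consist of the other rows. Then

$$\big[(\mathbf I+\mathbf Z\mathbf Z')^{-1}\big]_{ii}=(1+z_i'Rz_i)^{-1},\qquad R=(\mathbf I+\mathbf Z_{(i)}'\mathbf Z_{(i)})^{-1}.$$

The matrix $R$ is independent of $z_i$, and $\operatorname{Tr}R\ge\delta n$. Lemmas 3(b) and 4 give $\mathbb E\operatorname{Tr}(\mathbf I+\mathbf Z\mathbf Z')^{-1}\le Cn(\delta\phi_n)^{-1/2}=o(n)$. ∎

**Lemma 6.** *Consider model (1) under Assumption 1, with entry laws that may depend on $n$. Suppose that there are constants $\beta,\kappa>0$ and sets $I$ of rows of $\mathbf Z$ such that*

- *$\sum_{i\in I}(\mathbf A_a\mathbf A_a')_{ii}\ge\beta n$ for $a=1,2$;*
- *$n\mathbb P(|z_{i1}|>1)\ge\kappa$ for $i\in I$;*
- *$n\mathbb E\min(z_{i1}^2,1)\le\beta/8$ for all $i$.*

*Then $\liminf_n\mathbb EF_n([1-\eta,1])>0$ for every $\eta>0$.*

*Proof.* Let $z$ be the first column of $\mathbf Z$, and let $\mathbf Z_\circ$ consist of the others. Put

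$$R_a=\mathbf A_a(\mathbf I+\mathbf A_a'\mathbf Z_\circ\mathbf Z_\circ'\mathbf A_a)^{-1}\mathbf A_a'.$$

Since $\mathbf P_a\ge\mathbf X_a'(\mathbf I+\mathbf X_a\mathbf X_a')^{-1}\mathbf X_a$, the Sherman–Morrison formula gives

$$(\mathbf P_a)_{11}\ge1-(1+z'R_az)^{-1}.$$

The matrix $\mathbf A_a\mathbf A_a'-R_a$ is nonnegative definite, with trace $\mathcal N(\mathbf A_a'\mathbf Z_\circ)\le\mathcal N(\mathbf Z_\circ)$. As $N\le2n$, Lemma 5 gives $\mathbb E\mathcal N(\mathbf Z_\circ)\le\beta n/4$. So with probability at least $1/2$,

$$\sum_{i\in I}(R_a)_{ii}\ge\beta n/2,\qquad a=1,2.$$

Condition on such a $\mathbf Z_\circ$.

Fix a large constant $M$. Define a new product law $\tilde{\mathbb P}$ for $z$ by changing the law of each $z_i$ with $i\in I$ to

$$(1-M/n)\,\mathbb P(z_i\in\cdot)+(M/n)\,\mathbb P(z_i\in\cdot\mid|z_i|>1).$$

The density $d\tilde{\mathbb P}/d\mathbb P$ has second moment at most $(1+M^2/(\kappa n))^{2n}\le e^{2M^2/\kappa}$.

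Under the new law, two independent copies of $z_i$, $i\in I$, differ by more than $1/2$ with probability at least $M/(2n)$ for large $n$. Lemma 4 therefore applies to each $R_a$, with $\mu\ge\beta M/16$.

Given $\eta\in(0,1/3)$, choose $M$ so that the event

$$E=\{(1+z'R_az)^{-1}\le\eta\text{ for }a=1,2\}$$

has $\tilde{\mathbb P}(E)\ge1/2$. By the Cauchy–Schwarz inequality, $\mathbb P(E)\ge\frac14e^{-2M^2/\kappa}$. Removing the conditioning, we get

$$\mathbb P(\mathbf H_{11}\ge2-2\eta)\ge b:=\tfrac18e^{-2M^2/\kappa}.$$

The eigenvalues of $\mathbf H$ above one are the numbers $1+r_i$ with $r_i>0$. By convexity of $x\mapsto(x-2+3\eta)_+$ and exchangeability of the columns,

$$3\eta\,\mathbb E\#\{i:r_i>1-3\eta\}\ge\mathbb E\operatorname{Tr}(\mathbf H-2+3\eta)_+\ge\sum_k\mathbb E(\mathbf H_{kk}-2+3\eta)_+\ge b\eta n.$$

Since $\eta$ is arbitrary, the lemma follows. ∎
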